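\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The sine process uniquely minimises the Cauchy-smoothed number
variance among stationary strongly Rayleigh processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly Rayleigh point processes include systems of independent particles
and determinantal processes with Hermitian kernels. We prove that every
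stationary strongly Rayleigh process $\{x_j\}$ of unit intensity on $\R$
satisfies $\Var\sum_j b^2/(x_j^2+b^2)\ge(1-e^{-4\pi b})/8$ for every $b>0$.
The sine process gives equality for all $b$, and equality for a single $b$
forces the process to be the sine process. The bound comes from a sharp
inequality for averaged ratios of characteristic polynomials. Within the
same class, it follows that the sine process is determined by its pair
correlation and uniquely minimises the Riesz energies of exponent
$0<s<1$. It also follows that, for long intervals, the ordinary number
variance cannot fall more than $0.056$ below that of the sine process.
\end{abstract}

\section*{Introduction}

Let $X=\{x_j\}$ be a point process on $\R$, and let $N(I)$ count its points
in an interval $I$. We call $X$ \emph{stationary} if its law is invariant
under all translations, and we then normalise its intensity to be $1$. Its
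\emph{number variance} is $V[L]:=\Var N([0,L])$. For the Poisson process
$V[L]=L$. The \emph{sine process} is the determinantal process with kernel
$K(x,y)=\sin\pi(x-y)/\pi(x-y)$, and it has
\begin{equation}\label{vsine}
V[L]=\frac1{\pi^2}\big(\log(2\pi L)+\gamma+1\big)+o(1),
\end{equation}
where $\gamma$ is Euler's constant.

Berry \cite{Be} predicted that the zeros of the Riemann zeta function at a
given height follow \eqref{vsine} only up to a finite length, beyond which
the variance saturates. Johansson \cite{Jo} found this behaviour in
non-colliding Brownian motions started from a lattice. Hambly and Jones
\cite{HJ} then showed that saturation needs no repulsion: it occurs for
independent symmetric $\alpha$-stable particles started from a lattice
whenever $\alpha>1$. They observed that the Cauchy system at time $1/4\pi$
reproduces the leading term of \eqref{vsine}, and they compared its
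borderline role with that of the sine kernel among translation invariant
projection kernels \cite{So}. At earlier times the Cauchy system fluctuates
less than the sine process.

These particle systems all remember their initial lattice. Aizenman,
Goldstein and Lebowitz \cite{AGL} proved that bounded fluctuations always
come with some periodic structure. One is led to ask how regular a process
can be made by negative dependence alone, and whether the sine process is
the most regular one.

A natural setting for this question is the class of \emph{strongly
Rayleigh} processes \cite{BBL,LV}, which is defined by the location of the
zeros of generating functions. It contains both independent particles and
Hermitian determinantal processes, and a general member has no correlation
kernel. We answer the question exactly when the points are counted through
a window of Cauchy shape. Define the \emph{smoothed number variance}
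\[
\Sigma[b]:=\Var\sum_j f_b(x_j),\qquad f_b(x):=\frac{b^2}{x^2+b^2}.
\]
We show that every stationary strongly Rayleigh process of unit intensity
has
\begin{equation}\label{intro}
\Sigma[b]\ge\frac{1-e^{-4\pi b}}8\qquad\text{for all }b>0,
\end{equation}
and that equality for any one $b$ characterises the sine process. Within
this class, therefore, the minimal value of one variance forces all the
correlation functions of random matrix theory.

The closest earlier result that we know is due to Borodin and Serfaty
\cite{BS}. They showed that the sine process minimises the renormalised
logarithmic energy among determinantal processes with translation invariant
kernels. For such Hermitian kernels \eqref{intro} also follows from the
Riesz rearrangement inequality, applied to the Fourier transform of the
kernel. That method is not available without a kernel. The
characterisations of the sine process by free energy \cite{EHL} and by the
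DLR equations \cite{As} are of a different kind, since they prescribe the
logarithmic interaction and its temperature.

Our argument uses complex analysis. By stationarity, certain products over
the points have mean $1$ when their poles lie on one side of the real axis.
The strong Rayleigh property controls the effect of moving a pole to the
other side. This produces entire functions that take the values in $[-1,1]$
only at real points. Such functions are familiar from the theory of Hill's
equation, and we borrow from Marchenko and Ostrovskii \cite{MO} the device
of writing them as cosines.

The paper is arranged as follows. Section~1 defines the class, states the
main theorem, and draws its consequences for other windows, for the
ordinary number variance and for energies. Section~2 studies the generating
functional and proves a sharp inequality for the entire functions just
mentioned. Section~3 deduces the lower bound by a maximum principle and
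settles the case of equality.

\section{Strongly Rayleigh configurations}

\subsection{Definition and first properties}

Write $\HH$ for the open upper half-plane. A polynomial in $n$ variables is
\emph{stable} if it has no zeros in $\HH^n$. Following \cite{BBL,LV}, we
call a point process \emph{strongly Rayleigh} if, for all disjoint bounded
intervals $I_1,\dots,I_n$, the generating function
$\EE\prod_i z_i^{N(I_i)}$ is a locally uniform limit on $\mathbb C^n$ of
stable polynomials with non-negative coefficients.

Independent particles with deterministic starting points and finite
expected counts are strongly Rayleigh, because their generating function is
a product of affine factors. So are determinantal processes with Hermitian
kernels, whose generating functions are limits of polynomials
$\det(B_0+\sum z_iB_i)$ with positive semidefinite $B_i$. Independent
superposition multiplies generating functions, while independent thinning
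and displacement substitute convex combinations of $1$ and the variables.
The class is closed under all three operations.

We use three standard properties of a stable polynomial $P$ with
non-negative coefficients. Below, a \emph{half-plane} is always open and
has $0$ on its boundary.

\begin{itemize}
\item[(S1)] The homogenisation of $P$ is stable \cite[Theorem~4.5]{BBL}.
Hence $P(z)\ne0$ whenever $1,z_1,\dots,z_n$ lie in a common half-plane.

\item[(S2)] Let $U$ be $P$ or one of its partial derivatives, of any order.
At $z=(1,\dots,1)$,
\[
\Delta_{ij}:=\partial_iU\,\partial_jU-U\,\partial_i\partial_jU\ge0,
\qquad \sum_{i=1}^n\Delta_{ij}\le U\,\partial_jU .
\]
Indeed $U$ is stable or zero. In the first case
$\im(\partial_iU/U)\le0$ on $\HH^n$, which gives $\Delta_{ij}\ge0$. The same
holds for the homogenisation of $U$. When its extra variable is included,
the sum over $i$ equals $U\partial_jU$ by Euler's identity.

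\item[(S3)] If $u\in\R^n$ and $v_1,v_2\in[0,\infty)^n$, then
\[
|P(u+iv_1+iv_2)|\ge|P(u+iv_1-iv_2)|.
\]
When $v_1$ has positive entries, this holds because all zeros of
$\tau\mapsto P(u+iv_1+\tau v_2)$ have $\im\tau<0$. The general case follows
by continuity.
\end{itemize}

From now on $X$ is a stationary strongly Rayleigh process of unit
intensity. We omit the index of a correlation function when the number of
its arguments is clear.

\begin{lem}\label{corr}
The correlation functions of $X$ exist, and
$0\le\rho_{n+1}(Z,x)\le\rho_n(Z)\le1$ almost everywhere. The even function
$c$ defined by $\rho_2(x,y)=1-c(x-y)$ satisfies $0\le c\le1$ and
$\int c\le1$. If all the $\rho_n$ are continuous, then for any finite set
$Z$ and any $y\notin Z$ the function
$\Delta(x)=\rho(Z,x)\rho(Z,y)-\rho(Z)\rho(Z,y,x)$ satisfies
\begin{equation}\label{palm}
\Delta\ge0,\qquad \int\Delta(x)\ud x\le\rho(Z)\rho(Z,y).
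\end{equation}
\end{lem}

\begin{proof}
By (S2), the value of $\partial_iU/U$ at $(1,\dots,1)$ does not increase
when $U$ is replaced by a non-zero derivative. It is therefore at most
$\partial_iP/P$. This inequality and those of (S2) pass to the generating
function, whose derivatives at $(1,\dots,1)$ are the factorial moment
measures of products of the intervals $I_i$. All the claims follow by
letting the $I_i$ run through finer and finer partitions of larger and
larger windows.
\end{proof}

Put $\hat g(k)=\int g(x)e^{-ikx}\ud x$ and $m=\hat c$. For real
$g\in L^1\cap L^2$ we have
\begin{equation}\label{var}
\Var\sum_jg(x_j)=\int g^2-\iint c(x-y)g(x)g(y)\ud x\ud y
=\frac1{2\pi}\int|\hat g|^2(1-m).
\end{equation}
Since $\hat f_b(k)=\pi be^{-b|k|}$, this gives
\begin{equation}\label{sigma}
\Sigma[b]=\frac{\pi b}2\Big(1-\int\frac{4b^2\,c(x)}{x^2+4b^2}\ud x\Big).
\end{equation}

\subsection{The extremal property of the sine process}

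\begin{thm}\label{main}
Let $X$ be a stationary strongly Rayleigh process of unit intensity on
$\R$. For all $a,b>0$,
\begin{align}
\EE\prod_j\frac{x_j^2+a^2}{x_j^2+b^2}
&\ge e^{2\pi(a-b)}\Big(1+\frac{(a-b)^2}{4ab}\big(1-e^{-4\pi a}\big)\Big),
\label{ratio}\\
\Sigma[b]&\ge\frac{1-e^{-4\pi b}}8.\label{smooth}
\end{align}
Both are equalities for the sine process. Conversely, if equality holds in
\eqref{ratio} for one pair $a\ne b$, or in \eqref{smooth} for one $b$, then
$X$ is the sine process.
\end{thm}

The proof occupies Sections 2 and 3. The first inequality has a direct
probabilistic meaning. Retain each point $x_j$ independently with
probability $f_b(x_j)$, and let $N_b$ be the number retained. The left side
of \eqref{ratio} is $\EE z^{N_b}$ with $z=a^2/b^2$. So the sine process
minimises the generating function of $N_b$ at every $z\ge0$. In particular,
letting $a\to0$ gives the sharp void probability bound
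$\mathbb P[N_b=0]\ge(1+\pi b)e^{-2\pi b}$.

In the three corollaries below, $X$ is as in Theorem~\ref{main}.

\begin{cor}[Stable windows]\label{windows}
Let $g$ be the density of a symmetric $\alpha$-stable law of any scale,
with $\alpha\in(0,1]$. Then $\Var\sum_jg(x_j)$ is at least its value for
the sine process, with equality only for the sine process.
\end{cor}

\begin{proof}
For $\alpha\le1$ the function $|\hat g(k)|^2=e^{-C|k|^\alpha}$ is
completely monotone in $|k|$. So it equals $\int e^{-2b|k|}\nu(\mathrm db)$
for a probability measure $\nu$ on $(0,\infty)$. By \eqref{var} the
variance is $\int\Sigma[b](\pi b)^{-2}\nu(\mathrm db)$.
\end{proof}

\begin{cor}[Number variance]\label{numvar}
For every $L>0$,
\[
V[L]\ge\frac1{\pi^2}\int_0^{\pi^2L}\frac{1-e^{-u}}u\ud u
>\frac1{\pi^2}\big(\log(\pi^2L)+\gamma\big).
\]
\end{cor}

\begin{proof}
Let $\sigma^2=1-\int c\ge0$. By \eqref{var} and \eqref{sigma},
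\[
V[L]=\sigma^2L+\int\min(|x|,L)\,c(x)\ud x,\qquad
\frac{\Sigma[b]}b=\frac\pi2\Big(\sigma^2+\int\frac{x^2c(x)}{x^2+4b^2}\ud x\Big).
\]
Also $\int_0^{\pi L/4}x^2(x^2+4b^2)^{-1}\ud b\le\frac\pi4\min(|x|,L)$.
Hence $\int_0^{\pi L/4}\Sigma[b]\,b^{-1}\ud b\le\frac{\pi^2}8V[L]$, and
\eqref{smooth} applies.
\end{proof}

The last bound falls short of the asymptotic value in \eqref{vsine} by only
$\pi^{-2}\log(2e/\pi)<0.056$.

\begin{cor}[Energies]
For $0<s<1$, the Riesz energy $-\int|x|^{-s}c(x)\ud x$ is uniquely
minimised by the sine process. Among those $X$ with $\int c=1$, the same
holds for the logarithmic energy $\int c(x)\log|x|\ud x$.
\end{cor}

\begin{proof}
By \eqref{sigma} and Theorem~\ref{main}, the sine process uniquely
maximises $\int c(x)(x^2+y^2)^{-1}\ud x$ for each $y>0$. Now use
\[
|x|^{-s}=\frac2\pi\sin\frac{\pi s}2\int_0^\infty\frac{y^{1-s}}{x^2+y^2}\ud y,
\qquad
\log|x|=\int_0^\infty\Big(\frac y{1+y^2}-\frac y{x^2+y^2}\Big)\ud y .
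\]
In the second formula Tonelli's theorem applies separately on $|x|<1$ and
on $|x|>1$, and the first of these regions makes a finite contribution.
\end{proof}

\begin{rem}
Stationarity cannot be weakened to periodicity. Start independent Cauchy
particles from $\Z+\epsilon$, as in \cite{HJ}. At time $t$ the
configuration is strongly Rayleigh, and the average of $\Sigma[b]$ over
$\epsilon\in[0,1]$ is $\pi bt/(2(b+t))$. For $t\le1/4\pi$ this is smaller
than the right side of \eqref{smooth} for every $b$. Choosing $\epsilon$ at
random restores stationarity, but mixtures of strongly Rayleigh laws need
not be strongly Rayleigh.
\end{rem}

\begin{rem}
Negative pair correlation is not enough either. Place one uniform point in
each cell of a uniformly shifted unit lattice. Then $c(x)=(1-|x|)_+\ge0$,
while $V[L]=1/3$ for all $L\ge1$.
\end{rem}

\section{The generating functional}

\subsection{Approximation and continuity}

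For complex $g\in L^1(\R)$ put
\[
G[g]:=\EE\prod_j\big(1+g(x_j)\big)=\sum_{n\ge0}\frac1{n!}\int\rho_n\,g^{\otimes n}.
\]
By Lemma~\ref{corr}, $G$ is an entire function on $L^1$ and
$|G[g]|\le e^{\|g\|_1}$.

The following approximation will be used several times. Given
$g_1,\dots,g_l\in L^1$, let $g_i^{(n)}$ be the vector of averages of $g_i$
over the dyadic intervals of length $2^{-n}$ in $[-n,n]$. By the definition
of the class, there are stable polynomials $P_n$ with non-negative
coefficients such that
\begin{equation}\label{approx}
P_n\Big(1+\sum_is_ig_i^{(n)}\Big)\longrightarrow G\Big[\sum_is_ig_i\Big]
\end{equation}
locally uniformly in $s\in\mathbb C^l$.

\begin{lem}\label{nonzero}
Suppose that the number $1$ and all values of $1+g$ lie in a compact convex
subset of a half-plane. Then $G[sg]\ne0$ for $s\in[0,1]$.
\end{lem}

\begin{proof}
By (S1), the polynomials $P_n(1+sg^{(n)})$ have no zeros in a fixed
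connected complex neighbourhood of $[0,1]$. Since $G[0]=1$, Hurwitz's
theorem applies.
\end{proof}

The next lemma will allow us to put poles on the real axis. Set
\[
\cG[g]:=e^{-\int g}\,G[g],\qquad Q(g):=\frac1{2\pi}\int|\hat g|^2m .
\]

\begin{lem}\label{hilbert}
The function $m$ is non-negative and integrable. As a function of $\hat g$,
the functional $\cG$ extends to an entire function on $L^2(m\ud k)$. In
particular $\cG[f+g]=\cG[f]$ whenever $Q(g)=0$.
\end{lem}

\begin{proof}
Let $g$ be real. By (S1), the polynomials $P_n(1+sg^{(n)})$ have only real
zeros, so they are multiples of $\prod_j(1+s\lambda_j)$ with real
$\lambda_j=\lambda_j^{(n)}$. The first two Taylor coefficients show that
$\sum\lambda_j\to\int g$ and $\sum\lambda_j^2\to Q(g)$. Thus $Q\ge0$, and
so $m\ge0$. Testing against narrow Gaussians and using $c\le1$ gives
$\int m\le2\pi$.

Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, we also have
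$|\cG[sg]|\le e^{|s|^2Q(g)/2}$ for complex $s$. By Cauchy's estimate, the
homogeneous part $\cG_n$ of degree $n\ge1$ satisfies
$|\cG_n[g]|\le(eQ(g)/n)^{n/2}$. For $g=g_1+ig_2$ with $g_1,g_2$ real, we
have $Q(g)=Q(g_1)+Q(g_2)$ and
\[
\cG_n[g]=\frac{2^n}{2\pi}\int_0^{2\pi}
\cG_n[g_1\cos\phi+g_2\sin\phi]\,e^{in\phi}\ud\phi .
\]
Hence $|\cG_n[g]|\le(4eQ(g)/n)^{n/2}$ for complex $g$. So $\cG$ is bounded
on sets where $Q$ is bounded, and by Cauchy's estimate it is Lipschitz
there for the seminorm $\sqrt Q$. It therefore extends holomorphically to
the completion.
\end{proof}

\subsection{A consequence of stationarity}

Let $\mathrm{LP}$ be the Laguerre--P\'olya class of locally uniform limits
of real polynomials with only real zeros. For an entire function $E$ and
$\theta\in\R$, let $A_\theta$ be the entire function that equals
$\re\big(e^{-i\theta}E(s)\big)$ for real $s$. Given $T>0$, we call $E$
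\emph{$T$-admissible} if $E(0)=1$, $E'(0)=iT$, and
\[
A_\theta-\lambda\in\mathrm{LP}\qquad
\text{for all }\theta\in\R\text{ and }\lambda\in[-1,1].
\]
This property is preserved under locally uniform limits.

For $p\in\HH$ let
\[
h_p(x):=\frac1{x-p}-\frac1{x+p},\qquad\text{so that}\qquad
\hat h_p(k)=2\pi i\,e^{ip|k|}.
\]
Because $m$ is integrable, $p\mapsto\hat h_p$ is continuous from the closed
half-plane $\overline\HH$ into $L^2(m\ud k)$. By Lemma~\ref{hilbert}, the
function
\[
E_p(s):=e^{2\pi is}\,\cG[sh_p]
\]
is jointly continuous on $\overline\HH\times\mathbb C$ and entire in $s$.
For $p\in\HH$ it equals $G[sh_p]$.

\begin{prop}\label{admissible}
For every $p\in\overline\HH$, the function $E_p$ is $2\pi$-admissible.
\end{prop}

\begin{proof}
It suffices to treat $p\in\HH$. Clearly $E_p(0)=1$ and $E_p'(0)=2\pi i$.
Write $h_p=u+iv_1+iv_2$, where $u$ is real and
\[
v_1(x)=\frac{\im p}{|x-p|^2},\qquad v_2(x)=\frac{\im p}{|x+p|^2}.
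\]
Reversing the sign of $v_2$ gives
\[
\tilde h(x):=u+iv_1-iv_2=\frac1{x-p}-\frac1{x+\bar p},
\]
which has both of its poles in $\HH$. The function
$y\mapsto G[s\tilde h(\cdot-y)]$ is holomorphic for $\im y>-\im p$. By
stationarity it is constant for real $y$, and hence constant everywhere.
Since $\|\tilde h(\cdot-y)\|_1\to0$ as $y\to i\infty$, we obtain
\begin{equation}\label{oneside}
G[s\tilde h]=1\qquad\text{for all }s\in\mathbb C .
\end{equation}

Apply \eqref{approx} to $u,v_1,v_2$, and put $F_n(s)=P_n(1+sh_p^{(n)})$ and
$\tilde F_n(s)=P_n(1+s\tilde h^{(n)})$. Then $F_n\to E_p$ and
$\tilde F_n\to1$ locally uniformly. By (S3) and complex conjugation,
$|\tilde F_n|\le|F_n|$ on $\R$. If $\im s<0$, then $1$ and the entries of
$1+sh_p^{(n)}$ lie in the half-plane $s\HH$. So by (S1) all zeros of $F_n$
lie in $\overline\HH$.

We claim that the real polynomial
$\re(e^{-i\theta}F_n)-\lambda\re\tilde F_n$ belongs to $\mathrm{LP}$. Every
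real zero of $F_n$ is a zero of $\tilde F_n$ of at least the same order, so
we may divide both by these common factors. Then $F_n$ has some degree $d$,
all its zeros lie in $\HH$, and $\deg\tilde F_n\le d$. The argument of
$F_n$ increases strictly along $\R$, by $\pi d$ in total. Except for one
value of $\theta$ modulo $\pi$, there are therefore $d$ real points at
which $e^{-i\theta}F_n$ is real, with alternating signs. If $|\lambda|<1$,
our polynomial has the same signs at those points. It has degree at most
$d$ and at least $d-1$ real zeros, so all its zeros are real. The remaining
values of $\theta$ and $\lambda$ follow by continuity. Now let
$n\to\infty$.
\end{proof}

\subsection{An inequality for admissible functions}

We shall twice use the following form of the Phragm\'en--Lindel\"of
principle.

\begin{itemize}
\item[(PL)] Let $u$ be subharmonic on $\HH$, and suppose that it extends
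continuously to $\R\setminus\{0\}$ with boundary values in $[-\infty,0]$.
If $\int_0^\pi u^+(\varrho e^{i\phi})\sin\phi\ud\phi$ stays bounded as
$\varrho\to0$ and as $\varrho\to\infty$, then $u\le0$ on $\HH$.
\end{itemize}

\noindent
It holds because, in the half-annulus $\varrho^{-1}<|s|<\varrho$, harmonic
measure from a fixed point has density $O(\varrho^{-1}\sin\phi)$ with
respect to $\mathrm d\phi$ on each semicircle.

Let $E$ be $T$-admissible. Since $A_\theta(0)=\cos\theta$ and
$A_\theta'(0)=T\sin\theta$, no $A_\theta$ vanishes identically. Nor can
$A_\theta$ have a multiple real zero, for then $A_\theta-\lambda$ would
have non-real zeros for some small $\lambda$. Hence $E(s)$ and $E'(s)$ are
linearly independent over $\R$ for every real $s$. It follows that $E$ has
a continuous logarithm on $\R$ with $\log E(0)=0$, and that
$\omega(s):=\im\log E(s)$ is strictly increasing. Define the entire
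function $\Gamma$ and the interval $J$ by
\[
\Gamma(\theta):=\cos\sqrt{\theta^2-2T\theta},\qquad
J:=\{\theta\in\R:\theta^2-2T\theta<\pi^2/4\}.
\]

\begin{lem}\label{cosine}
Let $E$ be $T$-admissible and let $|\omega(1)-\theta|<\pi/2$. Then
$\theta\in J$ and $A_\theta(1)\le\Gamma(\theta)$. If equality holds and
$\theta\notin\pi\Z$, then
\begin{equation}\label{extremal}
A_\theta(s)=\cos\sqrt{\theta^2-2T\theta s}\qquad\text{for all }s.
\end{equation}
\end{lem}

\begin{proof}
We have $A_\theta(1)>0$, while $\Gamma$ vanishes at the ends of $J$. By
continuity in $\theta$ we may therefore assume $\theta\notin\pi\Z$. Then
$A:=A_\theta$ is not constant, so it takes no value in $[-1,1]$ on $\HH$.
Hence $A=\cos\Theta$ for a function $\Theta$ that is holomorphic on $\HH$
and near $0$, with $\Theta(0)=-\theta$. Differentiation gives
$\Theta'(0)=T>0$. Since $\Theta$ is never real on $\HH$, it maps $\HH$ into
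$\HH$.

The function $\Theta$ extends continuously to $\R$. On intervals where
$|A|<1$, it is real and strictly increasing. On intervals where $|A|>1$,
its real part is a constant in $\pi\Z$. The two non-decreasing functions
$\re\Theta(s)$ and $\omega(s)-\theta$ agree at $s=0$, and both cross
$\pi/2+\pi\Z$ exactly at the zeros of $A$. Thus $|\re\Theta(1)|<\pi/2$.
Consequently $\Theta^2$ is holomorphic near $1$, and $\Theta(1)^2$ is a
real number smaller than $\pi^2/4$.

At a real point $s$, the quantity $\im(\Theta^2)=2\re\Theta\,\im\Theta$ can
be positive only if $\re\Theta(s)\ge\pi$, which requires $s>1$. Likewise it
can be negative only if $s<1$. So
\begin{equation}\label{sign}
(s-1)\im\big(\Theta(s)^2\big)\ge0\qquad(s\in\R).
\end{equation}

We next bound the growth of $\Theta$. The Herglotz representation gives
$|\Theta(s)|\le C(1+|s|^2)/\im s$, and shows that $\Theta(iy)/(iy)$ tends
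to some $\kappa\ge0$ as $y\to\infty$. Since $A\in\mathrm{LP}$, the modulus
$|A(x+iy)|$ increases with $|y|$. Comparing $s$ with $\re s+i(1+|s|)$, we
get $|A(s)|\le e^{C(1+|s|)}$. It follows that $\im\Theta(s)=O(1+|s|)$ on
$\R$. The same bound holds for $|\re\Theta|$ on $\R$, because $A$ has
$O(\varrho)$ zeros in $[-\varrho,\varrho]$ by Jensen's formula. Applying
(PL) to $\log|\Theta(s)/(s+i)|-C$ shows that $\Theta(s)/(s+i)$ is bounded
on $\overline\HH$.

Now put
\[
\Xi(s):=\frac{\Theta(s)^2-\theta^2+2T\theta s}{s^2},\qquad
M(s):=\frac{\Xi(s)-\Xi(1)}{s-1}.
\]
Both are holomorphic on $\HH$ and continuous on $\overline\HH$. The
function $\Xi$ is bounded, so $M$ vanishes at infinity. By \eqref{sign},
$\im M\ge0$ on $\R$, and therefore on $\HH$. Hence
\[
0\le\lim_{y\to\infty}y\im M(iy)=\Xi(1)-\kappa^2 .
\]
In particular $\theta^2-2T\theta\le\Theta(1)^2<\pi^2/4$. Thus
$\theta\in J$, and $A(1)\le\Gamma(\theta)$ because $\cos\sqrt u$ is
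strictly decreasing for $u<\pi^2$.

If equality holds, then $\Xi(1)=0$ and the displayed limit is $0$. By the
Herglotz representation, $y\im M(iy)$ is non-decreasing in $y$. So
$M\equiv0$ and $\Xi\equiv0$, which is \eqref{extremal}.
\end{proof}

We now turn this into an inequality that is linear in $\log E(1)$.

\begin{prop}\label{linear}
Let $E$ be $T$-admissible, let $\theta_0\in J$, and put
$W=\Gamma(\theta_0)+i\Gamma'(\theta_0)$. With the principal value of
$\log W$,
\[
\re\Big[W\big(\log E(1)-i\theta_0-\log W\big)\Big]\le0 .
\]
If equality holds and $\theta_0\notin\pi\Z$, then \eqref{extremal} holds
with $\theta=\theta_0$.
\end{prop}

\begin{proof}
In the product
\[
\Gamma(\theta)=\prod_{j\ge0}\Big(1-\frac{\theta^2-2T\theta}{(j+1/2)^2\pi^2}\Big),
\]
each factor is positive and strictly concave on $J$. So $\log\Gamma$ is
strictly concave there. Let $\beta=\arg W\in(-\pi/2,\pi/2)$, so that
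$\tan\beta=(\log\Gamma)'(\theta_0)$. Lemma~\ref{cosine} with
$\theta=\omega(1)-\beta$ gives
\[
\log\big(|E(1)|\cos\beta\big)\le\log\Gamma(\theta)
\le\log\Gamma(\theta_0)+(\theta-\theta_0)\tan\beta .
\]
Since $\Gamma(\theta_0)=|W|\cos\beta$, this reads
\[
\log|E(1)|-\log|W|-\big(\omega(1)-\theta_0-\beta\big)\tan\beta\le0 .
\]
Multiplying by $\re W$ gives the claim. Equality forces $\theta=\theta_0$
and equality in Lemma~\ref{cosine}.
\end{proof}

\section{Proof of the extremal property}

\subsection{The lower bound}

Fix $a>0$. For $p\in\overline\HH\setminus\{0\}$ define
\[
r(p):=\frac{p^2+a^2}{2p},\qquad
W(p):=\cosh2\pi a+i\,\frac{a^2-p^2}{2ap}\sinh2\pi a ,
\]
and set $R(p):=E_p(r(p))$. Note that $\re W(p)>0$. For $p\in\HH$ we have
\[
1+r(p)h_p(x)=\frac{x^2+a^2}{x^2-p^2}.
\]
Thus $R(ib)$ is the left side of \eqref{ratio}. The right side is
$e^{-2\pi b}W(ib)$.

For $p\in\HH$, the modulus of the last displayed function is bounded above
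and away from zero. Its argument lies between $0$ and
$-\arg(-p^2)\in(-\pi,\pi)$. So Lemma~\ref{nonzero} gives $E_p(sr(p))\ne0$
for $s\in[0,1]$. The same is true for real $p\ne0$, since admissible
functions have no real zeros. Continuation in $s$ from $0$ to $1$ therefore
defines a logarithm of $R$ that is continuous on
$\overline\HH\setminus\{0\}$, holomorphic on $\HH$, and real on the
imaginary axis. Put
\[
D(p):=\log R(p)-2\pi ip-\log W(p),\qquad
\Psi(p):=\frac{W(p)D(p)}{r(p)^2}.
\]
We study $\Psi$ at the point $ia$, on the real axis, and near $0$ and
$\infty$.

\begin{lem}\label{centre}
The function $\Psi$ is holomorphic on $\HH$, and
\[
\Psi(ia)=-\frac{2e^{2\pi a}}{a^2}\Big(\Sigma[a]-\frac{1-e^{-4\pi a}}8\Big).
\]
\end{lem}

\begin{proof}
The only zero of $r$ in $\HH$ is $ia$, and $r(ib)^2\sim-(b-a)^2$ as
$b\to a$. Let $g=(a^2-b^2)/(x^2+b^2)$, so that
$\int\log(1+g)=2\pi(a-b)$. Expanding to second order and using \eqref{var},
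\begin{align*}
\log R(ib)-2\pi(a-b)&=\tfrac12\Var\sum_jg(x_j)+O(|b-a|^3)\\
&=\frac{2\Sigma[a]}{a^2}(b-a)^2+O(|b-a|^3).
\end{align*}
Subtracting the logarithm of the bracket in \eqref{ratio} gives $D(ib)$.
Hence $D$ vanishes to at least second order at $ia$. The formula follows
from $W(ia)=e^{2\pi a}$.
\end{proof}

\begin{lem}\label{boundary}
For real $p\ne0$ we have $\re\Psi(p)\le0$. If equality holds at some $p>0$
with $2p\notin\Z$, then
\begin{equation}\label{equal}
\re\big(e^{-2\pi ip}E_p(s)\big)=\cos\big(2\pi\sqrt{p^2-2ps}\,\big)
\qquad(s\in\R).
\end{equation}
\end{lem}

\begin{proof}
Let $p>0$, so that $r=r(p)>0$. By Proposition~\ref{admissible}, the
function $E(s)=E_p(rs)$ is $T$-admissible with $T=2\pi r$. Choose
$\theta_0=2\pi p$. Then $\theta_0^2-2T\theta_0=-4\pi^2a^2$, so
$\theta_0\in J$ and
\[
\Gamma(\theta_0)+i\Gamma'(\theta_0)
=\cosh2\pi a+i\,\frac{r-p}a\sinh2\pi a=W(p).
\]
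Both claims now follow from Proposition~\ref{linear}. For $p<0$, use
$\Psi(-\bar p)=\overline{\Psi(p)}$.
\end{proof}

\begin{lem}\label{growth}
For all sufficiently large or sufficiently small $\varrho$, and all
$\phi\in(0,\pi)$,
\[
|\Psi(\varrho e^{i\phi})|\le C\,\frac{\log(2/\sin\phi)}{\sin\phi}.
\]
\end{lem}

\begin{proof}
Let $\Lambda=\varrho+\varrho^{-1}$ and $\phi_0=\min(\phi,\pi-\phi)$.
Scaling and direct integration give $\|h_p\|_1\le C\log(2/\sin\arg p)$.
Consider the disc in the variable $\log p$ with centre $\log(i\varrho)$ and
radius $(\pi-\phi_0)/2$. On this disc,
\[
\re\log R(p)\le|r(p)|\,\|h_p\|_1\le B:=C\Lambda\log(2/\sin\phi).
\]
At the centre, Jensen's inequality gives
$\log R(i\varrho)\ge2\pi(a-\varrho)$. So $B-\log R$ has non-negative real
part on the disc, and is real and at most $CB$ at the centre. The point
$\log(\varrho e^{i\phi})$ is at distance $\phi_0/2$ from the boundary.
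Carath\'eodory's inequality yields $|\log R(\varrho e^{i\phi})|\le CB/\phi_0$,
and the same bound follows for $|D|$. Finally $|W/r^2|\le C/\Lambda$ when
$\Lambda$ is large.
\end{proof}

By these three lemmas and (PL),
\begin{equation}\label{negative}
\re\Psi\le0\qquad\text{on }\HH .
\end{equation}
For $b\ne a$ we have $W(ib)>0$ and $r(ib)^2<0$. Hence $D(ib)\ge0$, which is
\eqref{ratio}. Taking $p=ia$ in \eqref{negative} gives \eqref{smooth}.

\subsection{The sine case}

For the sine process $m(k)=(1-|k|/2\pi)_+$, and \eqref{var} gives equality
in \eqref{smooth}. Equality in \eqref{ratio} is an instance of the known
formulas for averaged ratios of characteristic polynomials (see e.g.
\cite{BOS}). We include a short verification.

By Fourier transformation, the left side of \eqref{ratio} is the Fredholm
determinant $\det(I+(a^2-b^2)S)$, where $S$ acts on $L^2[-\pi,\pi]$ with
kernel $e^{-b|k-l|}/2b$. This operator is the inverse of
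$b^2-\mathrm d^2/\mathrm dk^2$ with boundary conditions
$u'(\pm\pi)=\mp bu(\pm\pi)$. The determinant is therefore a constant
multiple of the characteristic function of this Sturm--Liouville problem,
namely
\[
\cosh2\pi a+\frac{a^2+b^2}{2ab}\sinh2\pi a=W(ib).
\]
Setting $a=b$ shows that the constant is $e^{-2\pi b}$.

\subsection{The case of equality}

Suppose that $X$ gives equality in \eqref{ratio} for some $a\ne b$, or in
\eqref{smooth} at some scale, which we then call $a$. In either case $\Psi$
has a zero in $\HH$. By \eqref{negative} and the maximum principle,
$\Psi\equiv0$. So \eqref{equal} holds for all $p>0$ with $2p\notin\Z$.

From the definitions of $\cG$ and $\hat h_p$,
\[
E_p(s)=1+2\pi is+\Big(-2\pi^2+2\pi\int_0^\infty e^{2ipk}m(k)\ud k\Big)s^2+O(s^3).
\]
The coefficient of $s^2$ on the right of \eqref{equal} is
$-2\pi^2\cos2\pi p+\pi p^{-1}\sin2\pi p$. Comparing the two sides gives
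\[
\int_0^\infty m(k)\cos\big(2p(k-\pi)\big)\ud k=\frac{\sin2\pi p}{2p},
\]
and by continuity this holds for every $p>0$. By uniqueness of Fourier
transforms, the function
$n(\kappa)=m(\pi+\kappa)\mathbf 1_{\{\kappa>-\pi\}}$ satisfies
$n(\kappa)+n(-\kappa)=\mathbf 1_{\{|\kappa|<\pi\}}$ almost everywhere. Thus
\begin{equation}\label{band}
m=0\ \text{ outside }[-2\pi,2\pi],\qquad \int_\R m=2\pi .
\end{equation}
The next proposition completes the proof of Theorem~\ref{main}.

\begin{prop}
A stationary strongly Rayleigh process of unit intensity that satisfies
\eqref{band} is the sine process.
\end{prop}

\begin{proof}
If $g\in L^1$ and $\hat g$ vanishes on $[-2\pi,2\pi]$, then $\int g=0$ and
$Q(g)=0$. By Lemma~\ref{hilbert}, $G[f+sg]=G[f]$ for all $f\in L^1$ and all
$s$. Differentiation and polarisation give
$\int\rho_n\;g\otimes f_2\otimes\dots\otimes f_n=0$ for arbitrary
$f_i\in L^1$. So the bounded symmetric function $\rho_n$ has spectrum in
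$[-2\pi,2\pi]^n$. It therefore has an entire version, of exponential type
at most $2\pi$ in each variable. For these versions the inequalities of
Lemma~\ref{corr} hold pointwise. The second part of \eqref{band} says that
$c(0)=1$. Hence $\rho_2$, and with it every $\rho_n$, vanishes when two
arguments coincide.

We prove by induction that $\rho_n=\det[K(x_i,x_j)]$. This is true for
$n=1$. Assume it up to order $n+1$, and fix a set $Z$ of $n\ge0$ points and
a point $y\notin Z$. Let $K_Z$ be the reproducing kernel of the space of
entire functions of type at most $\pi$ that are square integrable on $\R$
and vanish on $Z$. By the induction hypothesis and Schur's complement
formula, $\rho(Z,x)/\rho(Z)=K_Z(x,x)$, and this is positive for $x\notin Z$.
Put
\[
w(x):=K_Z(x,x)-\frac{\rho(Z,y,x)}{\rho(Z,y)} .
\]
This function has exponential type at most $2\pi$. By \eqref{palm} it
satisfies $w\ge0$ and $\int w\le1$. It vanishes on $Z$, and
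$w(y)=K_Z(y,y)$.

By Akhiezer's factorisation theorem \cite[Chapter~7]{Bo}, a non-negative
integrable function of type at most $2\pi$ equals $|\varphi|^2$ on $\R$ for
some entire $\varphi$ of type at most $\pi$. In our case $\varphi$ vanishes
on $Z$ and $\|\varphi\|_2\le1$. The reproducing property gives
\[
K_Z(y,y)=|\varphi(y)|^2\le\|\varphi\|_2^2\,K_Z(y,y)\le K_Z(y,y).
\]
Equality in the Cauchy--Schwarz inequality forces
$w(x)=K_Z(x,y)^2/K_Z(y,y)$. This is the determinantal formula at order
$n+2$. The correlation functions determine $G$, and hence the law of $X$.
\end{proof}

\begin{rem}
By \eqref{sigma}, the quantity $\Sigma[b]$ depends only on the pair
correlation. So a stationary strongly Rayleigh process with the intensity
and pair correlation of the sine process is the sine process.
\end{rem}

\begin{rem}
The proof relies on the rational form of $f_b$. For sharp windows,
Corollary~\ref{numvar} leaves a small gap, and we have not shown that the
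sine process minimises $V[L]$ exactly. Nor do we know whether
Corollary~\ref{windows} holds for $\alpha\in(1,2]$, where $|\hat g|^2$ is
no longer completely monotone.
\end{rem}

\end{document}
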